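# A WILKS INEQUALITY FOR EVERY DATA SET: EMPIRICAL LIKELIHOOD UNDER THE BAYESIAN BOOTSTRAP

Claude

*Autonomous unpublished manuscript*

**Abstract.** Empirical likelihood regions are calibrated as posterior credible regions, without asymptotics and without conditions on the data. For any finite data set of affine dimension $q\ge1$, the Bayesian bootstrap distribution of minus twice the log empirical likelihood ratio of the mean has a moment generating function bounded, at positive arguments, by that of $\chi^2_{(2q)}$. The degrees of freedom cannot be reduced at any sample size. A companion bound shows that a threshold of order $q$ is also necessary, whatever the data. The main step is a stochastic comparison for sections of a simplex, proved by dissecting a section along the analytic centers of its faces.

The moment generating function bound extends, with $4p$ degrees of freedom, to every $p$ dimensional M estimate defined by finite convex losses whose reweighted minimizer exists and is unique almost surely. No smoothness is needed.

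For the mean, the root of the empirical likelihood statistic and the normal score of the posterior halfspace depth differ by at most $1/2$, in every dimension, and the best constant is identified. These are statements about posterior probability, not about coverage in repeated sampling.

*Key words and phrases.* Analytic center, Bayesian bootstrap, credible region, empirical likelihood, halfspace depth, M estimate.

## 1. Introduction

Let $x_1,\dots,x_n$ be fixed points of $\mathbb R^p$, not necessarily distinct, and let $\Delta$ be the simplex of vectors $w\in\mathbb R^n$ with $w_i\ge0$ and $\sum w_i=1$. The empirical likelihood ratio for the mean is

$$
\mathcal R(\mu)=\max\Big\{\prod_{i=1}^n nw_i \;\Big|\; w\in\Delta,\ \sum w_ix_i=\mu\Big\},
$$

with the value $0$ if no such $w$ exists. Put

$$
W(\mu)=-2\log\mathcal R(\mu),\qquad C(c)=\{\mu\mid W(\mu)\le c\}.
$$

For an i.i.d. sample whose population variance is finite and of rank $q$, Owen (1990) proved that $C(c)$ covers the population mean with limiting probability $P(\chi^2_{(q)}\le c)$.

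The Bayesian bootstrap of Rubin (1981) uses the same simplex. It draws $g$ uniformly from $\Delta$ and takes the law of

$$
\mu^*=\sum_{i=1}^n g_ix_i
$$

as the posterior distribution of the mean. Owen observed that the two methods start from essentially one multinomial likelihood, which the first maximizes and the second samples. He also pointed to the difficulty of turning a cloud of resampled vectors into a region. It is natural to ask whether empirical likelihood supplies that region: how much posterior probability does $C(c)$ contain?

The usual quadratic approximations do not answer this when the data have outliers or when the dimension is comparable to $n$. Nevertheless there is an answer that involves neither $n$ nor the configuration of the points. Unless stated otherwise, $P$ and $E$ are computed with the data held fixed.

**THEOREM 1.** *Let the affine hull of $x_1,\dots,x_n$ have dimension $q\ge1$. Then*

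$$
E\,\mathcal R(\mu^*)^{-t}\le(1-t)^{-q},\qquad 0\le t<1. \tag{1.1}
$$

*Consequently $E\,W(\mu^*)\le 2q$ and*

$$
P\big(\mu^*\notin C(c)\big)\le\Big(\frac{c}{2q}\Big)^{q}e^{\,q-c/2},\qquad c\ge 2q. \tag{1.2}
$$

*In the other direction,*

$$
P\big(\mu^*\in C(c)\big)\le 5\,(47c/q)^{q/2},\qquad c>0. \tag{1.3}
$$

The right side of (1.1) is $E\exp(t\chi^2_{(2q)}/2)$. So, at the level of moment generating functions, doubling Wilks' degrees of freedom removes every regularity condition. In particular, $C(c)$ has posterior probability at least $1-\alpha$ when

$$
c=2q+2\sqrt{2q\log(1/\alpha)}+2\log(1/\alpha). \tag{1.4}
$$

This region is convex and affinely equivariant, and membership in it is decided by one convex program, with no simulation. By (1.3) there is no data set for which a threshold of smaller order than $q$ would serve.

Nothing like (1.1) holds for the ordinary bootstrap. When $n=q+1$, a resampled mean has $W=\infty$ unless every observation is drawn exactly once. Nor does it hold in repeated sampling, where the population mean lies outside the convex hull of the data with positive probability.

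The article is arranged as follows. Examples and earlier work occupy the rest of this section. Theorem 1 is proved in Section 2. Section 3 extends (1.1) to convex M estimates, and deduces a repeated sampling inequality for exponential regression. Section 4 shows that, for every data set, empirical likelihood regions and posterior depth regions agree up to a universal shift in the normal score.

### 1.1. Examples

The duck data analyzed by Owen (1990) have $n=11$ and $q=2$. The 95% thresholds from the $\chi^2$ and scaled $F$ calibrations are $5.99$ and $9.46$. By (1.2), $C(15.4)$ has posterior probability at least $0.95$ for these data, and for every other planar data set of any size.

Some enlargement of the $\chi^2_{(q)}$ threshold is unavoidable. Take any $n>q$, and let the data be the $q$ coordinate unit vectors together with $n-q$ copies of the origin. Then $\mu^*=(g_1,\dots,g_q)$ and

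$$
\mathcal R(\mu^*)=\Big(\frac{n(1-g_1-\dots-g_q)}{n-q}\Big)^{n-q}\prod_{j=1}^q ng_j\le e^q\prod_{j=1}^q ng_j .
$$

The density of $(g_1,\dots,g_q)$ is bounded below near the origin of the positive orthant. Hence $E\,\mathcal R(\mu^*)^{-t}$ is at least a constant multiple of $(1-t)^{-q}$ as $t\to1$. The exponent in (1.1) is therefore the best possible for every $n>q$, even if a constant factor is allowed.

Write

$$
h(s)=s-1-\log s .
$$

As $n\to\infty$ in this example, $W(\mu^*)$ converges in law to $2\sum_{j\le q}h(Z_j)$, where the $Z_j$ are independent standard exponentials. The limit has mean $2\gamma q\approx1.154\,q$, where $\gamma$ is Euler's constant. So for fixed $\alpha$ and large $q$, the smallest threshold that works for all data sets lies between $(2\gamma+o(1))q$ and $(2+o(1))q$. We do not determine this constant. Nor do we know whether $W(\mu^*)$ is stochastically smaller than $\chi^2_{(2q)}$.

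### 1.2. Related literature

The large sample theory of the Bayesian bootstrap was developed by Lo (1987) and Weng (1989). Posterior normality, together with Corollary 1 of Owen (1990), gives $W(\mu^*)$ a $\chi^2_{(q)}$ limit for i.i.d. data of fixed dimension and finite variance. Newton and Raftery (1994) and Lyddon, Holmes and Walker (2019) use Dirichlet weights for likelihoods and general losses, again with asymptotic justification. Lazar (2003) takes a different route, inserting the empirical likelihood into Bayes' formula.

Hjort, McKeague and Van Keilegom (2009) and Chen, Peng and Qin (2009) let the dimension grow in Owen's theorem, under moment conditions and growth restrictions. Tsao (2004) gives upper bounds on coverage that are forced by the convex hull. Spokoiny and Zhilova (2015) justify weighted bootstrap calibration of parametric likelihood regions in finite samples, under smoothness conditions and when $p^3/n$ is small.

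Much is known in one dimension. Belomestny, Ménard, Naumov, Tiapkin and Valko (2023) obtain Gaussian type upper and lower bounds for tails of Dirichlet weighted sums, in terms of a Kullback–Leibler projection, when enough prior mass is added. Theorem 3 below is of this kind and needs no added mass. Ming, Ramdas, Shen, Wang and Waudby-Smith (2026a, b) give finite sample frequentist results for the nonparametric likelihood ratio of a nonnegative mean, and study the related Dirichlet interval of Gaffke. A bound of the same form as (1.1) was proved by Agrawal (2020) for the sampling distribution of the multinomial likelihood ratio. Its exponent is the number of cells less one. The analogous exponent here would be $n-1$, and the content of Theorem 1 is its reduction to $q$.

The closest multivariate result is geometric. Barvinok and Rudelson (2024) approximate the volume of a polyhedron from its analytic center, within a factor exponential in the codimension. In our setting this compares the posterior density at $\mu$ with $\mathcal R(\mu)$ times a determinant that depends on $\mu$ and on the data. Lemma 4 uses density estimates of the same type. Such local comparisons do not by themselves bound the mass outside $C(c)$. We know of no earlier bound on that mass, in general dimension, that is free of $n$ and of the data.

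The idea of dissecting a polytope along chains of faces, and comparing each piece with a standard simplex, is due to Rogers (1958). He used Euclidean nearest points to bound the density of sphere packings. Lemma 1 carries out such a comparison for the log likelihood.

## 2. Proof of Theorem 1

Define

$$
T(w)=-\sum_{i=1}^n\log(nw_i).
$$

By a *section* we mean an intersection $K$ of $\Delta$ with an affine subspace, such that $K$ contains a point with all coordinates positive. Its *center* $c(K)$ is the unique minimizer of $T$ on $K$. The weights that produce a given mean $\mu$ form a section when $\mathcal R(\mu)>0$, and $-\log\mathcal R(\mu)$ is the value of $T$ at its center.

The law of $T(g)$ does not depend on the data. We shall show that on any section the excess of $T$ over its minimum accounts for nearly all of $T(g)$, which leaves little for the minimum itself.

Let $\xi_0,\dots,\xi_{n-1}$ be independent standard exponentials, and put

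$$
S_l=\sum_{k=0}^l\xi_k,\qquad U_l=\sum_{k=0}^l\frac{\xi_k}{n-k},
$$

$$
\tau_m=\sum_{l=1}^m\Big(n\log\frac{S_l}{S_{l-1}}-(n-l)\log\frac{U_l}{U_{l-1}}\Big),\qquad \tau_0=0. \tag{2.1}
$$

**LEMMA 1.** *If $w$ is uniformly distributed on a section $K$ of dimension $m$, then $T(w)-T(c(K))$ is stochastically at least as large as $\tau_m$. If $K=\Delta$, then $T(w)$ has the law of $\tau_{n-1}$.*

**PROOF.** For a nonempty face $F$ of the polytope $K$, let $I(F)$ be the set of coordinates that do not vanish identically on $F$. The only inequalities defining $K$ are $w_i\ge0$, so $F$ consists of the points of $K$ that vanish off $I(F)$. In particular, a proper face of $F$ has a strictly smaller index set.

Let $c(F)$ maximize $\prod_{i\in I(F)}y_i$ over $y\in F$. Its coordinates in $I(F)$ are positive, so it lies in the relative interior of $F$. Differentiating the log product at $c(F)$ in the direction $y-c(F)$ gives

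$$
\sum_{i\in I(F)}\frac{y_i}{c_i(F)}=|I(F)|,\qquad y\in F. \tag{2.2}
$$

Consider a chain of faces $K=F_0\supset F_1\supset\dots\supset F_m$ with $\dim F_k=m-k$. Write $c_k=c(F_k)$, with coordinates $c_{ki}$, and $I_k=I(F_k)$. The sets $I_k$ strictly decrease, so $|I_k|\le n-k$. Since $c_l\in F_k$ for $l\ge k$, (2.2) yields

$$
\sum_{i\in I_l}\frac{c_{li}}{c_{ki}}\le n-k,\qquad 0\le k\le l\le m. \tag{2.3}
$$

As the chain varies, the simplices with vertices $c_0,\dots,c_m$ form a barycentric subdivision of $K$. We may therefore generate $w$ by choosing a chain with probability proportional to the volume of its simplex, independently of the $\xi_k$, and setting

$$
w=S_m^{-1}\sum_{k=0}^m\xi_kc_k .
$$

We show that $T(w)-T(c_0)\ge\tau_m$ for every chain and all positive $\xi_k$.

Build up the sum one vertex at a time. Fix $l\in\{1,\dots,m\}$ and $s\in[0,\xi_l]$. Put $b_k=\xi_k$ for $k<l$ and $b_l=s$, and define

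$$
X(s)=\sum_{k=0}^l b_kc_k,\qquad U(s)=\sum_{k=0}^l\frac{b_k}{n-k}.
$$

If $i\in I_l$, then $c_{ki}>0$ for all $k\le l$, and the Cauchy–Schwarz inequality gives

$$
U(s)^2\le X_i(s)\sum_{k=0}^l\frac{b_k}{(n-k)^2c_{ki}} .
$$

Combining this with (2.3),

$$
\frac{d}{ds}\sum_{i=1}^n\log X_i(s)=\sum_{i\in I_l}\frac{c_{li}}{X_i(s)}
\le\frac1{U(s)^2}\sum_{k=0}^l\frac{b_k}{(n-k)^2}\sum_{i\in I_l}\frac{c_{li}}{c_{ki}}
\le\frac1{U(s)}. \tag{2.4}
$$

The integral of $1/U(s)$ over $[0,\xi_l]$ is $(n-l)\log(U_l/U_{l-1})$. The construction starts at $\xi_0c_0=S_0c_0$ and ends at $S_mw$. Summing over $l$,

$$
\sum_{i=1}^n\log\frac{S_mw_i}{S_0c_{0i}}\le\sum_{l=1}^m(n-l)\log\frac{U_l}{U_{l-1}} .
$$

This rearranges to $T(w)-T(c_0)\ge\tau_m$.

If $K=\Delta$, then $T(c_0)=0$, $|I_k|=n-k$, and $c_{ki}=1/(n-k)$ on $I_k$. Thus $X_i(s)=U(s)$ for $i\in I_l$, and (2.4) is an equality. □

The next lemma shows that each missing dimension costs at most one standard exponential.

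**LEMMA 2.** *For $0\le m\le n-1$ and $0\le t<1$, the expectation $Ee^{t\tau_{n-1}}$ is finite and*

$$
Ee^{t\tau_m}\ge(1-t)^{\,n-1-m}\,Ee^{t\tau_{n-1}} .
$$

**PROOF.** For $1\le l\le n-1$ we have $(n-l)U_{l-1}\le S_{l-1}$, and so

$$
\frac{U_l}{U_{l-1}}=1+\frac{\xi_l}{(n-l)U_{l-1}}\ge\frac{S_l}{S_{l-1}} .
$$

By (2.1),

$$
\tau_l-\tau_{l-1}\le G_l\equiv l\log(S_l/S_{l-1}).
$$

The ratios $S_{l-1}/S_l$ are independent, with $\operatorname{Beta}(l,1)$ distributions. Hence the $G_l$ are independent standard exponentials.

Now $\tau_m$ is a scale invariant function of $\xi_0,\dots,\xi_m$, so it is a function of $G_1,\dots,G_m$. The two terms on the right of

$$
\tau_{n-1}\le\tau_m+\sum_{l>m}G_l
$$

are therefore independent, and the inequality follows. The case $m=0$ gives finiteness. □

We combine these lemmas in a form that also serves in Section 3.

**LEMMA 3.** *Let $g$ be uniform on $\Delta$. Suppose that, conditionally on a σ-field $\mathcal G$, $g$ is uniform on a $\mathcal G$-measurable section $K$ of dimension at least $n-1-k$. Then*

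$$
Ee^{tT(c(K))}\le(1-t)^{-k},\qquad 0\le t<1 .
$$

**PROOF.** Let $M=Ee^{tT(g)}=Ee^{t\tau_{n-1}}$, which is positive and finite. By Lemmas 1 and 2,

$$
E\big(e^{tT(g)}\mid\mathcal G\big)\ge e^{tT(c(K))}(1-t)^kM .
$$

Take expectations and divide by $M$. □

The bound (1.3) is easier to obtain with unnormalized weights. Choose affine coordinates in which the data lie in $\mathbb R^q$. Let $A$ be the $k\times n$ matrix with columns $(1,x_i')'$, where now $k=q+1$. It has rank $k$. Let $Z$ be a vector of $n$ independent standard exponentials, with average $\bar Z$. We may take $g=Z/(n\bar Z)$, which is independent of $\bar Z$. Define

$$
D(y)=\min\Big\{\sum h(v_i)\;\Big|\;v_i>0,\ Av=y\Big\}.
$$

The constraint $Av=AZ$ says that $v=n\bar Zw$ for some $w\in\Delta$ with $\sum w_ix_i=\mu^*$. For such $v$ we have $\sum h(v_i)=nh(\bar Z)+T(w)$. Therefore

$$
D(AZ)=nh(\bar Z)-\log\mathcal R(\mu^*), \tag{2.5}
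$$

and the two terms are independent. Integration against the gamma density of $\bar Z$ gives, for $a>0$,

$$
Ee^{(1-a)nh(\bar Z)}=\frac{\zeta(an)}{\zeta(n)},\qquad\text{where }\zeta(s)=\Gamma(s)(e/s)^s. \tag{2.6}
$$

**LEMMA 4.** *For every positive integer $j$, $\;Ee^{-(j-1)D(AZ)}\le(2\pi e/j)^{k/2}$.*

**PROOF.** Fix $y$ in the image under $A$ of the open positive orthant, and let $v$ attain $D(y)$. By Lagrange multipliers, the vector $(1-1/v_i)_i$ lies in the row space of $A$.

Consider the law under which the $Z_i$ are independent exponentials with means $v_i$. Its likelihood ratio against the standard law is

$$
\exp\Big(\sum(1-1/v_i)Z_i-\sum\log v_i\Big).
$$

The exponent is an affine function of $AZ$, equal to $D(y)$ when $AZ=y$. So the density $f_j$ of the average of $j$ independent copies of $AZ$ satisfies

$$
f_j(y)=e^{-jD(y)}\phi_j(y),
$$

where $\phi_j(y)$ is the density at $y$ of the same average under the new law. Under that law the average has mean $y$ and variance $\Sigma/j$, with $\Sigma=A\operatorname{diag}(v_i^2)A'$.

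The average has a log concave density (Prékopa, 1973). By Jensen's inequality, the log density at the mean is at least minus the entropy. The entropy is at most that of the normal law with the same variance. Hence

$$
\phi_j(y)\ge(2\pi e/j)^{-k/2}(\det\Sigma)^{-1/2}. \tag{2.7}
$$

Next we show that

$$
\phi_1(y)\le(\det\Sigma)^{-1/2}. \tag{2.8}
$$

The matrix $B=\Sigma^{-1/2}A\operatorname{diag}(v_i)$ has orthonormal rows. It suffices to show that, for standard exponential $Z$, the density of $BZ$ is at most $1$. That density is the integral of $\prod e^{-z_i}1_{z_i\ge0}$ over a translate $z^0+H$ of the kernel $H$ of $B$.

We use the geometric Brascamp–Lieb inequality (Ball, 1989). It states that if unit vectors $u_i\in H$ and numbers $d_i>0$ satisfy $\sum d_iu_iu_i'=I_H$, then for nonnegative integrable $\varphi_i$,

$$
\int_H\prod\varphi_i(u_i'z)^{d_i}\,dz\le\prod\Big(\int_{\mathbb R}\varphi_i\Big)^{d_i}.
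$$

Write the projection of the $i$th coordinate vector on $H$ as $\sqrt{d_i}\,u_i$. Coordinates with $d_i=0$ contribute constant factors that are at most $1$. For the others take

$$
\varphi_i(s)=\exp\{-(z_i^0+\sqrt{d_i}\,s)/d_i\}\,1_{z_i^0+\sqrt{d_i}s\ge0},
$$

whose integral is $\sqrt{d_i}\le1$. This proves (2.8).

From (2.7) and (2.8),

$$
Ee^{-(j-1)D(AZ)}=\int e^{-jD}\phi_1\le(2\pi e/j)^{k/2}\int f_j=(2\pi e/j)^{k/2}.\qquad\square
$$

**PROOF OF THEOREM 1.** Since $\mu^*$ is linear in $g$, the conditional law of $g$ given $\mu^*$ is uniform on

$$
K=\Big\{w\in\Delta\;\Big|\;\sum w_ix_i=\mu^*\Big\}.
$$

With probability 1 this is a section of dimension $n-1-q$, and $T(c(K))=-\log\mathcal R(\mu^*)$. Lemma 3 gives (1.1).

Jensen's inequality and the limit $t\to0$ give $E\,W(\mu^*)\le2q$. Markov's inequality with $t=1-2q/c$ gives (1.2).

For (1.3), apply (2.6) with $a=j$. Stirling's formula gives $\zeta(jn)/\zeta(n)\ge j^{-1/2}e^{-1/(12n)}$. By (2.5) and Lemma 4,

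$$
E\,\mathcal R(\mu^*)^{j-1}\le e^{1/(12n)}\sqrt{2\pi e}\,(2\pi e/j)^{q/2}\le5\,(2\pi e/j)^{q/2}.
$$

Take $j=\lceil q/c\rceil$, so that $(j-1)c\le q$. Markov's inequality yields

$$
P\big(W(\mu^*)\le c\big)\le5\,(2\pi e^2c/q)^{q/2},
$$

and $2\pi e^2<47$. □

To verify the threshold (1.4), note that the right side of (1.2) is $\exp\{-qh(c/2q)\}$. With $u^2=2\log(1/\alpha)/q$ and $u>0$, we have $c/2q=1+u+u^2/2\le e^u$. Hence $h(c/2q)\ge u^2/2$, and the bound is at most $\alpha$.

## 3. Extensions to other statistics

The bounds (1.1) and (1.2) apply at once to any function of $q$ means, since profiling can only increase the likelihood ratio. That argument is wasteful for least squares with $p$ coefficients, which involves about $p^2/2$ means. It does not apply to quantile regression at all. Both are covered by treating convex M estimates directly.

Let $\rho_i(\theta)$ be the loss attached to the $i$th observation, for $\theta\in\mathbb R^p$, and define

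$$
\mathcal R(\theta)=\max\Big\{\prod nw_i\;\Big|\;w\in\Delta,\ \theta\text{ minimizes }\sum w_i\rho_i\Big\},
$$

with the value $0$ if no such $w$ exists. For differentiable convex losses the constraint is the estimating equation $\sum w_i\nabla\rho_i(\theta)=0$. The resulting regions need not be convex, as Owen (1990, Section 6.4) showed with a pair of medians. Their posterior probability can still be bounded.

**THEOREM 2.** *Let $\rho_1,\dots,\rho_n:\mathbb R^p\to\mathbb R$ be convex. Suppose that with probability 1 the function $\sum g_i\rho_i$ has a unique minimizer $\theta^*$. Then*

$$
E\,\mathcal R(\theta^*)^{-t}\le(1-t)^{-2p},\qquad0\le t<1 .
$$

*In particular, $\{\theta\mid-2\log\mathcal R(\theta)\le c\}$ has posterior probability at least $1-\alpha$ when $c$ is given by (1.4) with $q=2p$.*

**PROOF.** We first treat a smooth perturbation of the problem. For $\varepsilon>0$, convolve $\rho_i$ with a smooth probability density supported in the ball of radius $\varepsilon$, and add $\varepsilon\|\theta\|^2$. Call the result $\rho_i^\varepsilon$. These functions are smooth and strongly convex, and they converge to $\rho_i$ uniformly on compact sets as $\varepsilon\to0$. Let $\Psi(\theta)$ be the $p\times n$ matrix of their gradients, and let $H_i(\theta)$ be their Hessians.

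Let $N$ be a standard normal vector in $\mathbb R^p$, independent of $g$, and let $\theta_\varepsilon$ minimize

$$
\sum g_i\rho_i^\varepsilon(\theta)-\varepsilon N'\theta .
$$

Then $\Psi(\theta_\varepsilon)g=\varepsilon N$. For fixed $g$, strong convexity makes $\theta\mapsto\Psi(\theta)g$ a diffeomorphism of $\mathbb R^p$. If $\varphi$ is the density of $\varepsilon N$, the joint density of $(g,\theta_\varepsilon)$ is therefore proportional to

$$
\varphi\big(\Psi(\theta)g\big)\det\Big(\sum g_iH_i(\theta)\Big).
$$

Write each $H_i$ as a sum of positive semidefinite matrices of rank one. The Cauchy–Binet formula then shows that

$$
\det\Big(\sum g_iH_i(\theta)\Big)=\sum_{\beta}d_\beta(\theta)\prod_i g_i^{\beta_i},\qquad d_\beta(\theta)\ge0,
$$

where $\beta$ runs over vectors of nonnegative integers with sum $p$. We may thus introduce a random $\beta$ such that $(g,\theta_\varepsilon,\beta)$ has density proportional to

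$$
\varphi\big(\Psi(\theta)g\big)\,d_\beta(\theta)\prod_i g_i^{\beta_i}. \tag{3.1}
$$

Given $\theta_\varepsilon$ and $\beta$, the expression (3.1) depends on $g$ only through the linear statistic

$$
Lg=\big(\Psi(\theta_\varepsilon)g,\ (g_i)_{i:\,\beta_i>0}\big),
$$

which has at most $2p$ components. So, given $(\theta_\varepsilon,\beta,Lg)$, the vector $g$ is uniform on the section $K=\{w\in\Delta\mid Lw=Lg\}$. Its dimension is at least $n-1-2p$.

Every $w\in K$ satisfies $\Psi(\theta_\varepsilon)w=\varepsilon N$. Let $R_\varepsilon$ be the maximum of $\prod nw_i$ over all $w\in\Delta$ that satisfy this equation. Then $R_\varepsilon\ge e^{-T(c(K))}$, and Lemma 3 gives

$$
E\,R_\varepsilon^{-t}\le(1-t)^{-2p}. \tag{3.2}
$$

Now let $\varepsilon\to0$ along a sequence, with $g$ and $N$ fixed. On any sphere around $\theta^*$, the minimum of $\sum g_i\rho_i$ exceeds its value at $\theta^*$. The same is eventually true of the perturbed criterion, and convexity then places $\theta_\varepsilon$ inside the sphere. Hence $\theta_\varepsilon\to\theta^*$.

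Let $w^\varepsilon$ attain $R_\varepsilon$. For every $\theta$,

$$
\sum w_i^\varepsilon\rho_i^\varepsilon(\theta_\varepsilon)-\varepsilon N'\theta_\varepsilon\le\sum w_i^\varepsilon\rho_i^\varepsilon(\theta)-\varepsilon N'\theta .
$$

It follows that $\theta^*$ minimizes $\sum w_i\rho_i$ for every limit point $w$ of $w^\varepsilon$. Thus $\limsup R_\varepsilon\le\mathcal R(\theta^*)$ with probability 1. Fatou's lemma applied to (3.2) proves the inequality. The threshold follows as in Section 2. □

Theorem 2 covers least squares, logistic and quantile regression, and marginal and spatial medians, provided the reweighted estimate exists and is unique almost surely. Since the weights sum to 1, a finite convex penalty can be included in every $\rho_i$. The lasso and the support vector machine are therefore covered under the same proviso. No model is assumed to be correct, and there is no condition on leverage. We do not know whether the exponent $2p$ can be lowered to $p$.

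Theorem 1 also has a frequentist reading, as a finite sample version of the parametric theorem of Wilks (1938) for one family of models.

**COROLLARY 1.** *Let $Y_1,\dots,Y_n$ be independent exponentials with rates $a_i'b_0>0$, where the fixed vectors $a_i$ span $\mathbb R^k$. Let $\Lambda$ be the supremum of the log likelihood over all $b$ with every $a_i'b>0$, less its value at $b_0$. Then, in repeated sampling, $Ee^{t\Lambda}\le(1-t)^{-k}$ for $0\le t<1$.*

**PROOF.** Put $Z_i=Y_ia_i'b_0$ and $\lambda_i=a_i'b/a_i'b_0$. As $b$ ranges over $\mathbb R^k$, the vector $\lambda$ ranges over a $k$ dimensional space containing the constant vectors. This is the row space of a matrix $A$ of the form used in Section 2, with $q=k-1$.

If $\lambda$ and $v$ have positive entries and $Av=AZ$, then the log likelihood ratio at $b$ is

$$
\sum\{\log\lambda_i+(1-\lambda_i)Z_i\}=\sum\{\log\lambda_i+(1-\lambda_i)v_i\}\le\sum h(v_i).
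$$

Hence $\Lambda\le D(AZ)$.

The function $s\zeta(s)$ is increasing, since its logarithmic derivative is $\Gamma'(s+1)/\Gamma(s+1)-\log s>0$. So (2.6) gives $Ee^{tnh(\bar Z)}\le(1-t)^{-1}$. Now use (2.5) and (1.1). When $k=1$ the second term of (2.5) is zero. □

## 4. Comparison to bootstrap depth regions

Resampled vectors are often turned into regions by ranking their linear projections. Owen (1990) does this in his Figure 3, and Yeh and Singh (1997) develop the theory for halfspace depth. For the Bayesian bootstrap, the halfspace depth of $\mu$ is

$$
d(\mu)=\inf_{\|u\|=1}P(u'\mu^*\ge u'\mu).
$$

Computing it involves an integration for every direction $u$. We show that $\mathcal R(\mu)$ determines it up to a small universal error on the normal scale.

Let $\Phi$ be the standard normal distribution function, and put

$$
\eta(s)=\operatorname{sgn}(s-1)\sqrt{2h(s)},\qquad
\kappa=\sup_{s>0}\big\{\Phi^{-1}(1-e^{-s})-\eta(s)\big\}.
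$$

Numerical evaluation gives $\kappa\approx0.37$. We prove the following bound.

**LEMMA 5.** $\kappa\le1/2$.

**PROOF.** We have $h(s)=(s-1)^2J(s)$, where

$$
J(s)=\int_0^1\frac{u\,du}{1-u+us}.
$$

So $\eta'(s)=1/(s\sqrt{2J(s)})$. For a standard exponential $Z_1$, the density of $\eta(Z_1)$ at $y=\eta(s)$ is $e^{-1-y^2/2}\sqrt{2J(s)}$, and

$$
\frac d{dy}\log\sqrt{2J(s)}=\frac{sJ'(s)}{\sqrt{2J(s)}}. \tag{4.1}
$$

The substitution $v=us/(1-u+us)$ gives

$$
J(s)=\int_0^1\frac{u^2}{v}\,dv,\qquad -sJ'(s)=\int_0^1u^2\,dv .
$$

By the Cauchy–Schwarz inequality, $(sJ')^2\le J\int_0^1u^2v\,dv\le J/2$. So (4.1) is at least $-1/2$.

The density of $\eta(Z_1)$ thus has a nondecreasing ratio to the $N(-1/2,1)$ density, which makes $\eta(Z_1)$ stochastically larger than $N(-1/2,1)$. Hence

$$
1-e^{-s}=P\big(\eta(Z_1)\le\eta(s)\big)\le\Phi\big(\eta(s)+1/2\big).\qquad\square
$$

**THEOREM 3.** *Suppose that the data affinely span $\mathbb R^p$, and let $\mu$ be interior to their convex hull. Then*

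$$
\Big|\Phi^{-1}\big(1-d(\mu)\big)-\sqrt{W(\mu)}\Big|\le\kappa. \tag{4.2}
$$

*If $p=1$ and $r(\mu)=\operatorname{sgn}(\mu-\bar x)\sqrt{W(\mu)}$, then*

$$
\big|\Phi^{-1}\big(P(\mu^*\le\mu)\big)-r(\mu)\big|\le\kappa. \tag{4.3}
$$

*Neither bound holds for all data sets with a constant smaller than $\kappa$.*

The proof uses the classical comparison of a law of increasing hazard rate with an exponential law; see Barlow and Marshall (1964). Brazitikos and Chasapis (2025) give other comparisons between halfspace depth and the Cramér transform for log concave laws.

**PROOF.** For a random variable $X$, let

$$
I_\pm(X)=\sup_{\lambda\ge0}\{-\log Ee^{\pm\lambda X}\},\qquad r[X]=\sqrt{2I_+(X)}-\sqrt{2I_-(X)}.
$$

Making $X$ stochastically larger cannot increase $r[X]$. Direct calculation gives $r[(Z_1-s)/a]=\eta(s)$ for $a,s>0$.

Let $p=1$ and $X=\sum Z_i(x_i-\mu)$, so that $P(\mu^*\ge\mu)=P(X\ge0)$. The dual formula of Owen (1990, Section 3) is

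$$
-\log\mathcal R(\mu)=\sup_\lambda\sum\log\{1-\lambda'(x_i-\mu)\}, \tag{4.4}
$$

where the supremum is over $\lambda$ for which all the logarithms are defined. The sum equals $-\log Ee^{\lambda X}$, and $EX=n(\bar x-\mu)$. Hence $r[X]=r(\mu)$.

The density of $X$ is log concave and positive on $\mathbb R$, so $\log P(X\ge y)$ is concave in $y$. Let $-s$ be its value and $-a<0$ its slope at $0$. Then

$$
P(X\ge y)\le\min(1,e^{-s-ay})=P\big((Z_1-s)/a\ge y\big).
$$

It follows that

$$
r(\mu)\ge\eta(s)\ge\Phi^{-1}(1-e^{-s})-\kappa=\Phi^{-1}\big(P(\mu^*\le\mu)\big)-\kappa .
$$

The same argument for $-X$ gives the other half of (4.3).

For general $p$, let $r_u$ be the signed root at $u'\mu$ for the projected data $u'x_i$. By (4.4) and $r_{-u}=-r_u$, we have $\sup_ur_u=\sqrt{W(\mu)}$. Taking suprema over $u$ in (4.3) gives (4.2).

For sharpness, take one observation at $1$ and $n-1$ at $0$, and let $\mu=s/n$. As $n\to\infty$, $P(\mu^*\le\mu)\to1-e^{-s}$ and $r(\mu)\to\eta(s)$. This settles (4.3).

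It also settles (4.2), provided the supremum defining $\kappa$ can be restricted to $s$ for which $\Phi^{-1}(1-e^{-s})$ and $\eta(s)$ do not have opposite signs. They have opposite signs only on $(\log2,1)$. On that interval put $z=\Phi^{-1}(1-e^{-s})$, so that $0<z<0.34$. Using the density found in Lemma 5,

$$
\frac{dz}{d\eta}=\frac{\sqrt{2\pi}}{e}\,e^{(z^2-\eta^2)/2}\sqrt{2J(s)} .
$$

On $[\log2,1]$ the factor $e^{-\eta^2/2}\sqrt{2J(s)}$ is at most $1.07$, and on $[0.95,1]$ it is at most $1.02$; here $z<0.29$ for $s\le0.95$. More directly, $z-\eta(s)$ can be bounded by monotonicity, since both terms increase with $s$. The derivative of $z$ is at most $\sqrt{2\pi}\,e^{0.06}e^{-s}$, and that of $\eta$ is $1/(s\sqrt{2J(s)})\ge s^{-1/2}$, because $2J(s)\le1/s$ for $s\le1$. So the derivative of $z-\eta$ with respect to $s$ is at most $\sqrt{2\pi}\,e^{z^2/2-s}-s^{-1/2}$.

The first term is decreasing in $s$, being the normal Mills ratio at $z$. Its values at $s=\log2,\,0.8,\,0.9$ are below $1.254,\,1.136,\,1.048$. The values of $s^{-1/2}$ at $0.8,\,0.9,\,1$ are at least $1.118,\,1.054,\,1$. Integrating with the trapezoidal upper bound for the convex Mills ratio term, whose value at $s=1$ is below $0.977$, and integrating $s^{-1/2}$ exactly, the increase of $z-\eta$ from $\log 2$ to any point of the interval is less than $0.015$. Since $z-\eta<0.346$ at $s=\log2$, it stays below $0.361$ there. At $s=0.05$ it exceeds $0.365$. So the supremum is approached outside $(\log2,1)$, as required. □

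In terms of regions, for every $z\ge\kappa$,

$$
C\big((z-\kappa)^2\big)\subset\{\mu\mid d(\mu)\ge1-\Phi(z)\}\subset C\big((z+\kappa)^2\big).
$$

By Theorem 1, a region of fixed posterior probability has $z$ of order $\sqrt p$ as $p$ grows. The shift $\kappa$ is then a vanishing fraction of $z$, uniformly over all data sets that affinely span $\mathbb R^p$.
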